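\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newenvironment{theorem-repeat}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Theorem~\ref{#1}.}]\itshape}{\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NM}{\bar{M}}
\newcommand{\Gold}{G_{\mathrm{old}}}
\newcommand{\Gnew}{G_{\mathrm{new}}}

\title{Dynamic Random Greedy MIS by a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal independent set (MIS) that the greedy algorithm builds from a uniformly random order of the nodes is very stable. Censor-Hillel, Haramaty and Karnin proved that inserting or deleting one edge or one node, chosen independently of the order, \emph{influences} at most one node in expectation. This count includes nodes that change their state only temporarily while the MIS is repaired.

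We give a simpler proof of this theorem, with the same constant and for all four kinds of change. We use the three-valued version of the greedy algorithm due to Blelloch, Brady, Dhulipala, Fineman and Lo, and replace their potential-function analysis by \emph{one swap of two consecutive nodes}. The swap shows that, among $n\ge2$ nodes, the node of rank $t$ is influenced with probability at most $1/n$ by a node change, and at most $(t-1)/\binom n2$ by an edge change. In both cases these bounds add up to $1$.
\end{abstract}

\section{Introduction}

Networks change, and a structure computed on a network has to be repaired when a link or a node comes or goes. For a maximal independent set (MIS), a deterministic algorithm can be forced to change every output in response to one topology change. Censor-Hillel, Haramaty and Karnin~\cite{CHK} observed this, and showed that randomness removes the obstacle: if the nodes follow the greedy algorithm in a random order, then a change chosen independently of the order costs at most \emph{one} adjustment in expectation. Maintaining this particular MIS has since become a standard approach in sequential and parallel dynamic algorithms as well~\cite{CZ,BDHSS,BBDFL}.

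In this paper we derive their theorem from an observation about two consecutive nodes in the order. We first describe the argument and then compare it with the known proofs.

\subsection{Our Contribution}

\emph{Random greedy} scans the nodes in a uniformly random order, and takes a node into the MIS unless it has already taken one of its neighbors. After a topology change, one decision may become wrong. Correcting it may call for corrections at later nodes, some of which are subsequently undone. The nodes that this cascade can reach form the \emph{influenced set} $S$. We give a self-contained proof of the main theorem of~\cite{CHK}.

\begin{theorem-repeat}{thm:main}
For any fixed insertion or deletion of a single edge or a single node, the expected size of the influenced set, over a uniformly random order, is at most $1$.
\end{theorem-repeat}

\textbf{The Challenge:} The set $S$ can be the entire graph, as happens when we delete the center of a star and the center is first in the order. A proof has to explain why large cascades are correspondingly rare. The original proof does so by conditioning on the set that the cascade would reach. The proof in~\cite{BBDFL} follows the cascade step by step and balances its growth against its decay.

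\textbf{Our Approach:} We fix a \emph{rank} $t$ and look only at the nodes of ranks $t$ and $t+1$. As in~\cite{BBDFL}, run greedy without knowing whether the changed edge or node is present, and call a node \emph{uncertain} if this leaves its decision open. Every influenced node is uncertain. Our observation is that if an uncertain node comes right after a certain one, then the two can trade places and keep their labels, unless they are the endpoints of the changed edge. Apart from this exception, rank $t+1$ is therefore no more likely to be uncertain than rank $t$. Rank $1$ is uncertain only if it holds the changed node, and summing over the ranks proves the theorem.

\textbf{Tight Bounds for Every Rank:} Among $n\geq 2$ nodes, the proof bounds the probability that the node of rank $t$ is influenced by $1/n$ for a node change, and by $(t-1)/\binom n2$ for an edge change. Both bounds are attained for every $t$: the first by deleting the center of a star, and the second by inserting an edge into an edgeless graph.

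\textbf{Distributed Implementation:} In the model of Section~\ref{sec:model}, we also recover the guarantee of~\cite{CHK} of at most one adjustment and one round in expectation. For $k$ simultaneous changes the same proof bounds both by $k$. The protocol of~\cite[Section~4]{CHK} for saving broadcasts is analyzed there for each fixed order, in terms of $|S|$, and Theorem~\ref{thm:main} is then used to take expectations. We do not revisit that protocol.

\subsection{Related Work}

\textbf{The original proof:} The analysis in~\cite{CHK} moves the node $v^*$ at which the cascade starts to the front of the order, and obtains an auxiliary set $S'$. Two inductions determine what the event $S'=P$ reveals about the order. They imply that, given this event, $v^*$ is first in $P$ with probability $1/|P|$. A further conditioning handles the other endpoint of a changed edge. Chechik and Zhang~\cite{CZ} build on this analysis to get bounds conditioned on the ranks of the endpoints.

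\textbf{Simpler proofs:} The closest work, and the simplest proof we know for the whole influenced set, is by Blelloch, Brady, Dhulipala, Fineman and Lo~\cite[Sections~2.2 and~5]{BBDFL}. They treat the changed edges as undecided inputs, and prove that $b$ edge changes affect at most $b$ nodes in expectation. Our labeling is a restatement of their procedure \textsc{SensitivityMIS}, and our uncertain nodes are their affected nodes. Both this idea and the linear bound for a batch are theirs.

The difference lies in how these nodes are counted. They reveal the order gradually and maintain a residual graph, a set $V^?$ of undecided nodes and a set $E^?$ of undecided edges. They then show, by accounting for the different types of residual edges, that the number of affected nodes plus $|V^?|+|E^?|$ does not grow in conditional expectation. They also obtain a bound of $O(bt/n^2)$ for ranks $t\le n/4$. Here, the two cases of Claim~\ref{claim:swap} take the place of the residual graph, the two evolving sets, the potential and the conditioning, and they give the sharp bound for every rank.

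Shaikh~\cite[Lemma~3]{Shaikh} gives a short proof for node deletion, by induction on the number of nodes, conditioning on the first node and the triangle inequality. It bounds the symmetric difference between the old and the new MIS. It does not address edge changes, or nodes that change their state and then change it back.

\textbf{Query complexity of random greedy:} A related question, raised by Nguyen and Onak~\cite{NO}, is how many recursive queries are needed to decide whether a node is in the MIS. Yoshida, Yamamoto and Ito~\cite{YYI} bounded this number for a random node, and Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM} reproved their bound with a potential function. To our recollection, the analysis in~\cite{YYI} already compares consecutive ranks by a transposition and sums the differences, and we claim no novelty for this general device. Our contribution is the observation that, applied to the three-valued labeling, it proves Theorem~\ref{thm:main} in a few lines.

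\section{The Dynamic Distributed Model}
\label{sec:model}

A \emph{topology change} turns a simple undirected graph $\Gold$ into a graph $\Gnew$ by inserting or deleting either one edge, or one node together with its edges. Let $H=\Gold\cup\Gnew$, let $V$ be its node set, and let $n=|V|$. We assume $n\ge2$, as our bounds on expectations are trivial otherwise. The \emph{order} is a uniformly random bijection $\pi\colon V\to\{1,\dots,n\}$. We call $\pi(u)$ the \emph{rank} of $u$, and say that $w$ is \emph{earlier} than $u$ if $\pi(w)<\pi(u)$. The adversary is \emph{oblivious}: the two graphs do not depend on $\pi$.

Communication matters only in Section~\ref{sec:dist}. A node communicates by broadcasting to its neighbors over reliable first-in-first-out links, synchronously or asynchronously. The system is stable before a change. Right after the change, each node knows its current neighbors, their states, and which of them are earlier than itself.\footnote{If new neighbors are not given this information, they first exchange it, which adds a constant number of rounds.} An \emph{adjustment} is a node that changes its output. The number of \emph{rounds} is the length of the longest chain of broadcasts in which each is triggered by the receipt of the previous one.

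\section{The Influence of a Change on the Maximal Independent Set}
\label{sec:main}

We begin by recalling the definitions of~\cite{CHK}. Each node is in one of two states, $M$ or $\NM$. The \emph{MIS invariant} holds at a node when it is in $M$ exactly if none of its earlier neighbors is in $M$. The output of greedy is the only assignment of states for which the invariant holds at all nodes. As sets, $M$ is the greedy MIS of $\Gold$ and $\NM=V\setminus M$, so an inserted node starts in $\NM$.

Let $v^*$ be the inserted or deleted node, or the later endpoint of the inserted or deleted edge. We say that $v^*$ is \emph{in conflict} if the invariant fails at $v^*$ in $\Gnew$; a deleted node is in conflict if it is in $M$. Let $I_\pi(u)$ be the set of earlier neighbors of $u$, taken in $\Gold$ for a node deletion and in $\Gnew$ otherwise. If $v^*$ is not in conflict, the \emph{influenced set} is $S=\emptyset$. Otherwise it is $S=\bigcup_{i\ge0}S_i$, where $S_0=\{v^*\}$ and
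\begin{equation}\label{eq:S}
S_i=\bigl\{u\in M : I_\pi(u)\cap S_{i-1}\neq\emptyset\bigr\}\;\cup\;
\bigl\{u\in \NM : I_\pi(u)\cap M\subseteq S_0\cup\dots\cup S_{i-1}\bigr\}.
\end{equation}
The template of~\cite{CHK} repairs the MIS by updating only nodes of $S$.

\begin{thm}[\cite{CHK}]\label{thm:main}
If $\Gnew$ is obtained from $\Gold$ by inserting or deleting a single edge or a single node, then $\E_\pi[|S|]\le1$.
\end{thm}

\paragraph{Outline of the proof:} We define the set $U$ of uncertain nodes. Lemma~\ref{lem:contain} checks against the definitions that $S\subseteq U$. Lemma~\ref{lem:rank} uses the swap to bound the probability that the node of a given rank is in $U$.

\medskip
A node is \emph{changed} if it belongs to only one of $\Gold$ and $\Gnew$. An edge is \emph{changed} if it belongs to only one of them although both its endpoints belong to both. All other nodes and edges of $H$ are \emph{unchanged}; this includes the edges of a changed node. Let $a$ and $b$ be the numbers of changed nodes and changed edges, so that $a+b=1$.

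Following~\cite{BBDFL}, we scan $H$ in the order $\pi$ and label each node $u$ as
\begin{itemize}
\item \emph{rejected}, if an unchanged edge joins $u$ to an earlier accepted node, called a \emph{witness} of $u$;
\item \emph{accepted}, if $u$ is unchanged and all of its earlier neighbors in $H$ are rejected;
\item \emph{uncertain}, otherwise.
\end{itemize}
Let $U=U(\pi)$ be the set of uncertain nodes. A witness is an unchanged node, so a rejected node is adjacent to its witness in each of $\Gold,\Gnew$ to which it belongs. Induction along $\pi$ gives that
\begin{equation}\label{eq:sound}
\text{accepted nodes are in $M$, and rejected nodes are in $\NM$.}
\end{equation}
Indeed, an accepted node belongs to $\Gold$ and has no earlier neighbor in $M$, while a rejected node is either absent from $\Gold$ or adjacent there to a witness in $M$.

\begin{lem}\label{lem:contain}
For every order, $S\subseteq U$.
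\end{lem}
\begin{proof}
If $u$ is accepted then all of $I_\pi(u)$ is rejected, and if $u$ is rejected then $I_\pi(u)$ contains a witness. By~\eqref{eq:sound}, in neither case is $u$ in conflict (a deleted node is never accepted). Hence $S=\emptyset$ or $S_0\subseteq U$. Suppose that $S_0,\dots,S_{i-1}\subseteq U$. An accepted node $u$ is not in $S_i$, since $u\in M$ and $I_\pi(u)\cap U=\emptyset$. A rejected node $u$ is not in $S_i$, since $u\in\NM$ and its witness is in $I_\pi(u)\cap M$ but not in $U$. Thus $S_i\subseteq U$.\footnote{In~\eqref{eq:S} we use the states from before the change, as in~\cite{CZ}. The proof never looks at the state of an uncertain node, so it applies equally if the nodes of $S_0,\dots,S_{i-1}$ update their states before $S_i$ is formed.}
\end{proof}

Let $X_t$ be the event that the node of rank $t$ is uncertain.

\begin{lem}\label{lem:rank}
For every $1\le t\le n$, we have $\Pr[X_t]\le a/n+b(t-1)/\binom n2$.
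\end{lem}

The lemma rests on the following claim.

\begin{claim}\label{claim:swap}
Let $x$ and $y$ have ranks $t$ and $t+1$ in $\pi$, and let $\sigma$ be obtained from $\pi$ by swapping them. Suppose that they are not joined by a changed edge. If $x\notin U(\pi)$ and $y\in U(\pi)$, then $x\notin U(\sigma)$ and $y\in U(\sigma)$.
\end{claim}
\begin{proof}
The nodes of rank below $t$ keep their labels. If $x$ and $y$ are not adjacent in $H$, then both keep their earlier neighbors, and hence their labels.

If they are adjacent, then $x$ is not accepted under $\pi$, as otherwise $y$ would be rejected. So $x$ is rejected. Its witness has rank below $t$, so $x$ is also rejected under $\sigma$. As for $y$, it merely loses a rejected earlier neighbor, which makes no difference to the labeling rules.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The first node is uncertain exactly if it is changed, so $\Pr[X_1]=a/n$. For $t<n$, swapping ranks $t$ and $t+1$ is a bijection on the set of orders. By Claim~\ref{claim:swap}, it sends each order in $X_{t+1}\setminus X_t$ to one in $X_t\setminus X_{t+1}$, unless the two swapped nodes are joined by a changed edge. These two nodes form a uniformly random pair, so
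\[
\Pr[X_{t+1}]-\Pr[X_t]\;=\;\Pr[X_{t+1}\setminus X_t]-\Pr[X_t\setminus X_{t+1}]\;\le\; b\Big/\binom n2 .
\]
The lemma follows by adding up these increments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_{t=1}^n(t-1)=\binom n2$, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:sum}
\E[|U|]=\sum_{t=1}^n\Pr[X_t]\le a+b .
\end{equation}
Here $a+b=1$, and $S\subseteq U$ by Lemma~\ref{lem:contain}.
\end{proof}

\section{A Direct Distributed Implementation}
\label{sec:dist}

In the direct implementation of~\cite{CHK}, each node stores the last state that it heard from each earlier neighbor. Whenever its own state violates the MIS invariant with respect to the stored states, it switches its state and broadcasts the new one.

The labeling, statement~\eqref{eq:sound}, Lemma~\ref{lem:rank} and inequality~\eqref{eq:sum} make no use of $a+b=1$, and apply to any two graphs. We can therefore analyze several simultaneous changes at no extra cost.

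\begin{corollary}\label{cor:dist}
In the model of Section~\ref{sec:model}, let $\Gold$ and $\Gnew$ be any two fixed graphs with $k$ changed nodes and edges in total. Starting from the greedy MIS of $\Gold$, the direct implementation reaches the greedy MIS of $\Gnew$ with at most $k$ adjustments and at most $k$ rounds in expectation, synchronously or asynchronously. In particular, both expectations are at most $1$ for a single topology change.
\end{corollary}
\begin{proof}
Suppose that some node outside $U$ switches its state, and let $u$ be a first one to do so. Until then,~\eqref{eq:sound} holds both for the actual states and for the stored ones. If $u$ is accepted, then it is in $M$ and sees all its earlier neighbors in $\NM$. If $u$ is rejected, then it is in $\NM$ and sees its witness in $M$. In neither case does it switch, a contradiction. Hence there are at most $|U|$ adjustments.

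Each broadcast is triggered by the topology change or by a broadcast of an earlier neighbor. The senders along a chain are therefore nodes of $U$ with increasing ranks, and there are at most $|U|$ rounds. A broadcast triggers at most one broadcast at each neighbor, so the execution ends. All stored states are then accurate, and the invariant holds throughout $\Gnew$. Finally, $\E[|U|]\le k$ by~\eqref{eq:sum}.
\end{proof}

Deleted nodes and edges carry no messages in this implementation, so the corollary covers abrupt deletions as well as graceful ones.

\section{Discussion}

The swap explains the constant in Theorem~\ref{thm:main}. Both $1/n$ and $(t-1)/\binom n2$ are exactly the probability that $v^*$ has rank $t$, for a node change and for an edge change, respectively. For a single change, Lemmas~\ref{lem:contain} and~\ref{lem:rank} thus say that \emph{the node of a given rank is no more likely to be influenced than it is to be $v^*$ itself}.

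Our proof uses the fact that swapping two consecutive nodes preserves the distribution of the order, and only the uniform distribution is preserved by all such swaps. It would be interesting to know whether an approximate form of the argument applies to orders that are generated from few random bits.

\end{document}
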